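# Total Variation and Wavelet Shrinkage: Level-Dependent Thresholds and Noise Removal without Logarithms from One Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chambolle, DeVore, Lee, and Lucier showed that least squares penalized by the wavelet norm of $B^1_q(L_1(I))$ is wavelet shrinkage with one threshold for each dyadic level $k$. The space $BV(I)$ lies between the cases $q=1$ and $q=\infty$, and we ask which thresholds it applies. For pixel averages in i.i.d. Gaussian noise, we prove that total variation minimization obeys an error bound like that of Haar shrinkage with thresholds growing as $(k-K)^{3/4}$, where the level $K$ is set by its one parameter. Consequently, at a critical value of this parameter, it attains the minimax rate with no logarithmic factor on balls of $\operatorname{Lip}(\alpha,L_p(I))$, for $0<\alpha\le1$ and $p>2/(1+\alpha)$. If the noise variance is known, so does the parameter chosen from an explicit grid by Stein's unbiased risk estimate. In contrast, the Haar norm of every $B^1_q(L_1(I))$, $1\le q\le\infty$, loses a power of the logarithm on Hölder balls, even when an oracle chooses the parameter.

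## 1. Introduction

Let $F$ be an image on $I=[0,1]^2$, and let $f_m$ be its average over each of $2^m\times2^m$ pixels. We observe $\bar f$, which is $f_m$ with independent $N(0,\sigma^2)$ errors added to the pixel values. Each Haar coefficient then carries noise of standard deviation $\epsilon:=\sigma2^{-m}$. Chambolle, DeVore, Lee, and Lucier [5] remove the noise by minimizing

$$\|\bar f-g\|_{L_2(I)}^2+2\lambda\epsilon\,|g|_Y \tag{1}$$

over all $g$. For $Y=B^1_1(L_1(I))$ with its wavelet norm, they found that the minimizer is wavelet shrinkage with threshold $\lambda\epsilon$. For $Y=B^1_q(L_1(I))$, $1<q\le\infty$, it is shrinkage with thresholds that depend on the level. They were led to these spaces by the method of Rudin, Osher, and Fatemi [15], which takes $Y=BV(I)$, and by the inclusions

$$B^1_1(L_1(I))\subset BV(I)\subset B^1_\infty(L_1(I)). \tag{2}$$

Their paper ends with an experiment in which SureShrink [10], which selects thresholds level by level, has a smaller error than the best single threshold.

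Both outer spaces in (2) act by thresholds. Which thresholds does the middle one apply? And can any of the three, with only the parameter $\lambda$, achieve what SureShrink achieves with many? We have three aims in answering these questions.

The first is to identify the thresholds. For $Y=BV(I)$ and a suitable $\lambda$, we bound the error by an expression in the Haar coefficients of $F$ in which the threshold at level $k\ge K$ is of order $\epsilon(1+k-K)^{3/4}$ (Theorem 2). The noise itself produces this dependence on the level. An edge can bend to collect favorable noise, so a long edge costs less per unit length than a short one.

The second is to remove the logarithm from the theory of total variation denoising. On a ball of radius $M$ in $\operatorname{Lip}(\alpha,L_p(I))$, with $0<\alpha\le1$ and $p>2/(1+\alpha)$, the minimax squared error for fixed $M$ and $\sigma$ has order

$$R^*:=M^{2/(1+\alpha)}\epsilon^{2\alpha/(1+\alpha)}. \tag{3}$$

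Level-dependent shrinkage is the classical way to attain such rates [8], [10], [11]. We prove that (1) with $Y=BV(I)$ has error at most $CR^*$ at a critical $\lambda\asymp m^{3/4}$. When $\sigma$ is known, Stein's unbiased risk estimate finds a suitable $\lambda$ without knowing $\alpha$, $p$, or $M$ (Theorem 3). On Hölder balls, a deterministic $\lambda$ must be within $O(1)$ of the critical value to give this rate (Theorem 4).

The third is to show that the neighbors of $BV(I)$ in (2) cannot do this. With Haar norms, every $B^1_q(L_1(I))$ has error at least $c\,m^{\alpha/(1+\alpha)}R^*$ on a Hölder ball, however $q$ and $\lambda$ are chosen (Theorem 5). For $q=1$ this is the familiar cost of a single threshold.

The closest earlier result is that of Hütter and Rigollet [12, Proposition 19]. They bound the error of total variation denoising on Hölder balls by $Cm^{2\alpha/(1+\alpha)}R^*$. The bounds in [6] and [16] also carry logarithms, as do the recent bounds of Zhang [19] for piecewise constant images. We know of no earlier bound of the exact order (3) for this method in the plane. The usual argument takes $\lambda$ larger than the dual norm of the noise. That norm has order $m^{3/4}$, by the work of Leighton and Shor [14], Talagrand [17], and Ding and Wirth [9], as used in [19]. We instead choose $\lambda$ so that noise survives below level $K$, and we must determine the cost of an edge up to a constant factor at every scale, including those where almost all of $\lambda$ has been cancelled.

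Our proofs use the bounds of [9] as an input. We also borrow from [9] the device of making coarse decisions from noise that the finer scales never examine. The description of curves by winding numbers, and their coarse-graining, appear in Cheng, Otto, and Palmieri [7], who find the leading asymptotics of the ratio of noise to perimeter. The relation between total variation and binary random fields is in [4].

Our rates are sharp up to constant factors only. We make no claim of optimality on the line $p=2/(1+\alpha)$ studied in [5].

Section 2 fixes notation and quotes the facts we need. Section 3 studies the cost of an edge. Section 4 derives the main error estimate, Section 5 treats the choice of $\lambda$, and Section 6 treats the spaces $B^1_q(L_1(I))$. Two Appendices prove the main lemma of Section 3.

## 2. Images, Noise, and Smoothness Spaces

We write $\|\cdot\|$ for the $L_2$ norm. Distances and diameters in the plane are measured in the maximum norm. Constants $c,C>0$ are absolute unless we say otherwise.

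We denote the orthonormal Haar coefficients of $F$ on squares of side $2^{-k}$ by $c_{j,k,\psi}$, and its scaling coefficients by $d_{j,k}$. We write $j\sim j'$ when the corresponding squares share a side. With $\omega$ the first-order modulus of smoothness, let

$$\mathcal F(\alpha,p,M):=\{F:\ \omega(F,s)_p\le Ms^\alpha\text{ for all }s>0\}.$$

For $\alpha<1$ this is a ball of $B^\alpha_\infty(L_p(I))$. For $\alpha=1$ and $p>1$ it is a ball of $W^1(L_p(I))$.

Let $|\cdot|_*$ be either the Euclidean norm or the $\ell_1$ norm on $\mathbb R^2$, and let $\|\mu\|_*$ be the corresponding total mass of a vector measure $\mu$. For an open set $S$, let $J(u;S)$ be the mass of $Du$ in $S$. We set $|g|_{BV}:=J(g;(0,1)^2)$ and denote the minimizer of (1) over $BV(I)$ by $\tilde f_\lambda$. The Euclidean norm gives the method of [15]. For the $\ell_1$ norm, $\tilde f_\lambda$ is constant on pixels [13] and is the discrete estimator of [12]. Our results hold in both cases.

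In the proofs we use *pixel units*. We dilate $I$ to $\Omega=(0,2^m)^2$ and divide grey levels by $\sigma$. The data become $y=f+\xi$, where $\xi$ is constant on unit squares with independent standard normal values; we extend $\xi$ to the plane. The estimate becomes the minimizer $\hat u$ of

$$\tfrac12\|y-u\|^2+\lambda J(u;\Omega). \tag{4}$$

Norms and orthonormal coefficients are divided by $\epsilon$. Dyadic squares now have side $2^i$, $i\ge0$, and $u_Q$ denotes the mean of $u$ on $Q$.

We use three known facts.

First, suppose that $Z$ is an $L$-Lipschitz function of a standard Gaussian vector. Then [3]

$$P\big(\pm(Z-EZ)>sL\big)\le e^{-s^2/2},\qquad \operatorname{Var}Z\le L^2. \tag{5}$$

This applies to an infimum of variables $a_w-\langle\xi,w\rangle$ over functions $w$ with $\|w\|\le L$ and a common bounded support.

Second, let $z_v$, $v\in\{1,\dots,n\}^2$, be independent standard normal variables. Let $Z_n$ be the maximum of $|\sum_{v\in U}z_v|/|\partial U|$ over nonempty sets $U$, where $\partial U$ is the edge boundary in $\mathbb Z^2$. Then

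$$c(\log n)^{3/4}\le EZ_n\le C(\log n)^{3/4},\qquad n\ge2. \tag{6}$$

For connected sets this is [9, Theorem 1.6, Proposition 2.2, and (11)]. General sets split into components.

Third, the indicators of the triangles $\Delta$ in a square of side $\ell$ have polynomial covering numbers in $L_2$. Dudley's bound [17] therefore gives

$$E\sup_\Delta|\langle\xi,1_\Delta\rangle|\le C\ell. \tag{7}$$

## 3. The Cost of an Edge in Noise

For $x,y\in\mathbb R^2$, let $\mu_{xy}$ be arc length on $[x,y]$ times the unit normal pointing to the left. For compactly supported $w\in BV(\mathbb R^2)$, define

$$H(x,y;w):=\lambda\|\mu_{xy}+Dw\|_*-\langle\xi,w\rangle .$$

This is the energy of a deformation of the segment. If $W$ is the winding number of the closed polygon $x_0,\dots,x_n,x_0$, then $DW=\sum_s\mu_{x_{s-1}x_s}-\mu_{x_0x_n}$. Hence

$$H\Big(x_0,x_n;W+\sum_s w_s\Big)\le\sum_sH(x_{s-1},x_s;w_s)-\langle\xi,W\rangle. \tag{8}$$

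A *dyadic edge* $e$ is an oriented side of a dyadic square. Its *diamond* is the closed square having $e$ as a diagonal. Distinct unoriented edges of equal length have diamonds with disjoint interiors.

If $e$ has length $2^r$, call $w$ *admissible* when it vanishes outside the diamond and $\|w\|\le2^r$. Define

$$T(e):=\min_{w\text{ admissible}}H(e;w),\qquad \tau_r=\tau_r(\lambda):=2^{-r}ET(e).$$

For $\lambda>0$ the minimum exists by compactness in $BV$, and we let $w_e$ be the minimizer of least norm. The number $\tau_r$ does not depend on $e$, by the symmetries of the lattice. (A reflection is accompanied by a change of sign in $w$ and $\xi$.)

The function $\tau_r(\lambda)$ is concave, and

$$\tau_{r+1}\le\tau_r\le\lambda\le\tau_0+1,\qquad \tau_r(\lambda+s)\ge\tau_r(\lambda)+s\quad(s\ge0). \tag{9}$$

The first inequality follows by bisecting $e$, and the second by taking $w=0$. The other two follow from $\|\mu_e+Dw\|_*\ge2^r$, which holds because $Dw$ has integral zero.

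**Theorem 1.** *There are absolute constants $t_*\ge1$, $c_1>0$, and $A$ such that the following hold whenever $\tau_r(\lambda)\ge t_*$.*

*(i) For $0\le i\le r$,*

$$c_1\big(\tau_r+(r-i)^{3/4}\big)\le\tau_i\le A\big(\tau_r+(r-i)^{3/4}\big). \tag{10}$$

*(ii) On any open square $S$ tiled by dyadic squares of side $2^r$, there is a random function $\zeta$ with $E\zeta=0$ and $E\|\zeta\|^2\le C|S|4^{-r}$, such that*

$$\int_S(\xi-\zeta)u\le\lambda J(u;S)\quad\text{for all }u\in BV(S). \tag{11}$$

We begin with the lower bound in (10).

**Lemma 1.** *If $\tau_i\ge0$ and $j\ge5$, then $\tau_{i+j}\le2\tau_i-cj^{3/4}$.*

*Proof.* Put $\ell=2^i$ and $L=2^{i+j}$, and let $e$ run from $(0,0)$ to $(L,0)$. Divide $[3L/8,5L/8]\times[0,L/4]$ into $n\times n$ cells $Q$ of side $4\ell$, where $n=2^{j-4}$. Let $Q'$ be the concentric square of side $2\ell$. The variables $z_Q=(2\ell)^{-1}\int_{Q'}\xi$ are independent and standard normal.

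Let $U$ be a union of cells that attains $Z_n$. Set $w=\pm L1_U/\operatorname{Per}(U)$, with the sign of $\sum_{Q\subset U}z_Q$. Then

$$\|Dw\|_*=L,\qquad\|w\|\le L/4,\qquad|w|\le L/(16\ell),\qquad E\langle\xi,w\rangle=\tfrac12L\,EZ_n.$$

Write $\mu_e+Dw=\sum\delta_{e'}\mu_{e'}$, a sum over distinct dyadic edges of length $\ell$, oriented so that $\delta_{e'}>0$. We have $\sum\delta_{e'}\ell\le2L$ and $\delta_{e'}\ell\le\ell+L/16\le L/8$. Thus $\|\sum\delta_{e'}w_{e'}\|^2\le L^2/4$. The diamonds of these edges lie in that of $e$, so $w+\sum\delta_{e'}w_{e'}$ is admissible. Hence

$$T(e)\le\sum\delta_{e'}T(e')-\langle\xi,w\rangle .$$

All the edges $e'$ lie on the grid of mesh $4\ell$. For edges on that grid, $T(e')$ involves no pixel of any $Q'$, so it is independent of the variables $z_Q$ that determine the weights and orientations. Taking expectations gives $\tau_{i+j}\le2\tau_i-EZ_n/2$, and (6) completes the proof. ∎

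By Lemma 1 and (9), the lower bound in (10) holds with an absolute $c_1\le1$ whenever $\tau_r\ge1$.

Call an open dyadic square $Q$ *$s$-good* if

$$\lambda J(u;Q)-\int_Q(\xi-\xi_Q)u\ \ge\ s\int_{\partial Q}|u-u_Q|\quad\text{for all }u\in BV(Q). \tag{12}$$

Every pixel is $0$-good.

**Lemma 2.** *There are absolute constants $c_2,c_3\in(0,1]$ with the following property. For each $A\ge1$ there are $j_0$ and $t_0\ge1$ such that, if*

$$t:=\tau_r\ge t_0\quad\text{and}\quad\tau_i\le A\big(t+(r-i)^{3/4}\big)\ \text{ for }0\le i\le r,$$

*then*

*(a) each dyadic square of side $2^{(r-j_0)_+}$ is $c_2t$-good with probability at least $1-\exp(-t^{3/2})$;*

*(b) $\tau_{r+j}\ge c_3t$ for $0\le j\le c_3t^{4/3}$.*

The two parts are proved in Appendices I and II. It is essential that $c_3$ does not depend on $A$.

*Proof of Theorem 1.* Take $A=1/c_3$ and $t_*=t_0(A)$. We prove the upper bound in (10) by induction on $r$. It is trivial when $i=r$. If $i<r$, then $\tau_i\ge t_*$, and the induction hypothesis allows us to apply Lemma 2(b) at scale $i$. So either $\tau_r\ge c_3\tau_i$ or $r-i>c_3\tau_i^{4/3}$. Each alternative gives the bound.

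For (ii), put $r_0=(r-j_0)_+$. Among the $0$-good dyadic squares in $S$ of side at most $2^{r_0}$, select the maximal ones. They tile $S$. Set $\zeta=\xi_Q$ on each selected square $Q$. Summing (12) gives (11). The selection is unchanged when $\xi$ is replaced by $-\xi$, so $E\zeta=0$.

A selected square of side $2^{r_0-j}$, $j\ge1$, has a parent that is not $0$-good. By Lemma 2(a) at scale $r-j+1$ and by (10), this has probability at most $\exp(-c(j-1)^{9/8})$. Since $|Q|\xi_Q^2$ is the square of a standard normal variable, the Cauchy–Schwarz inequality gives

$$E\|\zeta\|^2\le|S|4^{-r_0}\Big(1+\sqrt3\sum_{j\ge1}4^je^{-c(j-1)^{9/8}/2}\Big)\le C|S|4^{-r}.\qquad∎$$

We can now define the *critical intervals*

$$\mathcal I_r=[\Lambda_r,\Lambda_r']:=\{\lambda:\ t_*\le\tau_r(\lambda)\le2t_*\}.$$

They depend on nothing but $r$ and the choice of $|\cdot|_*$. We claim that, for some absolute $\beta\in(0,1/2)$,

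$$\Lambda_r\asymp(1+r)^{3/4},\qquad c\,2^{-(1-\beta)r}\le\Lambda_r'-\Lambda_r\le t_*. \tag{13}$$

The first statement follows from (9) and (10) with $i=0$. The last inequality follows from (9).

For the remaining inequality, choose $\beta$ so small that $i=\lfloor\beta r\rfloor$ satisfies $\Lambda_i\le\Lambda_r-1$ for all large $r$. Let $L=2^r$, let $e$ run from $(0,0)$ to $(L,0)$, and let $\chi$ be the indicator of the upper half-plane. Apply (11) with $\lambda=\Lambda_i$, $S=(0,L)\times(-L/2,L/2)$, and $u=\chi+w_e$. This gives

$$T(e)\ge\int_S(\xi-\zeta)\chi-L\|\zeta\|,$$

so $\tau_r(\Lambda_i)\ge-C2^{r-i}$. By concavity, the slope of $\tau_r$ to the right of $\Lambda_r$ is at most $C2^{r-i}$. This proves (13) for large $r$, and each of the finitely many other intervals has positive length.

## 4. Noise Removal with Total Variation

Fix a level $0\le K\le m$. For $k\ge K$ define

$$\Gamma_k(c):=\epsilon|c|\,\big(1+k-K+\log_+(|c|/\epsilon)\big)^{3/4},$$

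where $\log_+:=\max(\log_2,0)$.

**Theorem 2.** *For every $F\in L_1(I)$ and every $\lambda\in\mathcal I_{m-K}$,*

$$E\|f_m-\tilde f_\lambda\|^2\le C\Big(4^K\epsilon^2+\sum_{j\sim j'}\Gamma_K(d_{j,K}-d_{j',K})+\sum_{K\le k<m}\sum_{j,\psi}\min\{c_{j,k,\psi}^2,\Gamma_k(c_{j,k,\psi})\}\Big). \tag{14}$$

The two terms in the minimum cross when $|c|\asymp\epsilon(1+k-K)^{3/4}$. This is the sense in which $BV(I)$ has level-dependent thresholds. The right side of (14) contains no factor that grows with $m$.

*Proof.* We use pixel units and put $r=m-K$. Since $\hat u$ minimizes (4), every $v\in BV(\Omega)$ satisfies

$$\tfrac12\|\hat u-f\|^2+\lambda J(\hat u;\Omega)-\langle\xi,\hat u\rangle\le\tfrac12\|v-f\|^2+\lambda J(v;\Omega)-\langle\xi,v\rangle.$$

By (11), the left side is at least $\frac14\|\hat u-f\|^2-\|\zeta\|^2-\langle\zeta,f\rangle$. Thus, for any random $v$,

$$\tfrac14E\|\hat u-f\|^2\le C4^K+\tfrac12E\|v-f\|^2+E\big[\lambda J(v;\Omega)-\langle\xi,v\rangle\big]. \tag{15}$$

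We construct $v$ by bending the edges of a wavelet approximation. Let $g$ consist of the level-$K$ averages of $f$ together with those Haar terms, $k\ge K$, for which $\Gamma_k(c_{j,k,\psi})<c_{j,k,\psi}^2$. Then $\epsilon^2\|f-g\|^2$ is at most the last sum in (14). Differentiating term by term, we have in $\Omega$

$$Dg=\sum_{n=0}^r\sum_{\nu\in N_n}\delta_\nu\mu_{e_\nu},\qquad\delta_\nu>0.$$

Here the $e_\nu$, $\nu\in N_n$, are dyadic edges of length $2^{r-n}$ that do not lie on $\partial\Omega$, and each edge occurs at most six times. Put $b_\nu=2^{r-n}\delta_\nu$. The set $N_0$ comes from the averages, with $b_\nu=|d_{j,K}-d_{j',K}|/\epsilon$. Each retained Haar term of level $K+n-1$ contributes at most twelve elements to $N_n$, with $b_\nu\le|c_{j,k,\psi}|/\epsilon$.

For $\nu\in N_n$, let $i_\nu=n+\lceil\log_+b_\nu\rceil$. If $i_\nu\le r-n$, cut $e_\nu$ into $2^{i_\nu}$ equal dyadic edges $e'$ and set $w_\nu=\sum w_{e'}$. Otherwise set $w_\nu=0$. In both cases $w_\nu$ vanishes outside the diamond of $e_\nu$, and

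$$\|\delta_\nu w_\nu\|^2\le2^{-n}b_\nu,\qquad\delta_\nu EH(e_\nu;w_\nu)\le Cb_\nu(1+n+\log_+b_\nu)^{3/4}.$$

In the first case the second inequality comes from (10). In the second case it comes from $\lambda\le C(1+r)^{3/4}$ and $r<n+i_\nu$.

Take $v=g+\sum\delta_\nu w_\nu$. The diamonds for a fixed $n$ overlap at most six times, so

$$\|v-g\|\le\sum_n\Big(6\cdot2^{-n}\sum_{\nu\in N_n}b_\nu\Big)^{1/2}\le C\Big(\sum_\nu b_\nu\Big)^{1/2}.$$

Also $E\langle\xi,g\rangle=0$, and

$$\lambda J(v;\Omega)-\langle\xi,v-g\rangle\le\sum_\nu\delta_\nu H(e_\nu;w_\nu).$$

Substituting these bounds in (15) gives (14). ∎

## 5. Choosing the Parameter

Given $\alpha$ and $M$ with $\epsilon\le M\le2^{m\alpha}\sigma$, let $K$ be the least integer with $M\le\epsilon2^{K(1+\alpha)}$. Then

$$0\le K\le m,\qquad R^*\le4^K\epsilon^2\le4R^*.$$

No estimator has maximal error of smaller order than $R^*$ on $\mathcal F(\alpha,p,M)$. This is the classical lower bound, obtained from $4^K$ disjoint bumps with unknown signs.

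To choose $\lambda$ from the data, let $\mathrm{df}_\lambda$ be the divergence of the map from the pixel values of $\bar f$ to the pixel averages of $\tilde f_\lambda$. For the $\ell_1$ norm it is almost surely the number of connected regions on which $\tilde f_\lambda$ is constant [18]. Let $\hat\lambda$ minimize Stein's criterion

$$\|\bar f-\tilde f_\lambda\|^2+2\epsilon^2\,\mathrm{df}_\lambda\quad\text{over}\quad G:=\{i\,m\,2^{-m/2}:\ i\in\mathbb Z,\ 1\le i\le2^{m/2}\}.$$

**Theorem 3.** *Let $0<\alpha\le1$, $2/(1+\alpha)<p\le\infty$, and $\epsilon\le M\le2^{m\alpha}\sigma$. For every $\lambda\in\mathcal I_{m-K}$,*

$$\sup_{F\in\mathcal F(\alpha,p,M)}E\|f_m-\tilde f_\lambda\|^2\le C(\alpha,p)\,R^*. \tag{16}$$

*If also $M\ge\sigma$ and $m$ exceeds an absolute constant, then (16) holds with $\hat\lambda$ in place of $\lambda$.*

A fixed ball with $M<\sigma$ lies in the ball of radius $\sigma$, so $\hat\lambda$ gives the optimal rate in $m$ there too. For $p\ge2$ one may replace $f_m$ by $F$, since $\|F-f_m\|^2\le CM^24^{-m\alpha}\le CR^*$.

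*Proof.* We may assume that $p\le2$. Put $\gamma=p(1+\alpha)-2>0$. Each difference $d_{j,k}-d_{j',k}$ is $2^k$ times the integral of a first difference of $F$ over a square of side $2^{-k}$. Each Haar coefficient is a combination of two such differences at level $k+1$. Hölder's inequality gives

$$\sum_{j\sim j'}|d_{j,k}-d_{j',k}|^p+\sum_{j,\psi}|c_{j,k,\psi}|^p\le CM^p2^{-\gamma k}\le C\epsilon^p4^K2^{-\gamma(k-K)}.$$

Since $1<p\le2$, we have, with $b=|c|/\epsilon$,

$$\min\{c^2,\Gamma_k(c)\}\le C(p)\epsilon^2(1+k-K)b^p,\qquad\Gamma_K(c)\le C(p)\epsilon^2(1+b^p).$$

Summing in (14) gives (16).

For $\hat\lambda$ we use the second-order Stein formula of Bellec and Zhang [2, Theorem 2.1], who also apply it to tuning. If $\Phi$ is Lipschitz and $z$ is a standard normal vector, then $z\cdot\Phi(z)-\operatorname{div}\Phi(z)$ has mean zero and second moment $E|\Phi|^2+E\operatorname{tr}((\nabla\Phi)^2)$.

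In pixel units, put

$$L_\lambda=\|\hat u-f\|^2,\qquad R_\lambda=EL_\lambda,\qquad X_\lambda=\langle\xi,\hat u-f\rangle-\mathrm{df}_\lambda .$$

Stein's criterion equals $L_\lambda-2X_\lambda+\|\xi\|^2$. The map $y\mapsto\hat u$ is firmly nonexpansive, so the Jacobian $B$ of its pixel averages satisfies $|Bz|^2\le z\cdot Bz$. Hence $\operatorname{tr}B^2\le\operatorname{tr}B=\mathrm{df}_\lambda$. Since $E\,\mathrm{df}_\lambda=E\langle\xi,\hat u-f\rangle$, we get

$$EX_\lambda^2\le R_\lambda+2^m\sqrt{R_\lambda}.$$

Next, $\sqrt{L_\lambda}$ is $1$-Lipschitz in $\xi$. So $Y_\lambda:=(\sqrt{L_\lambda}-\sqrt{R_\lambda})^2$ has mean at most $2\operatorname{Var}\sqrt{L_\lambda}\le2$. From $R_\lambda\le2L_\lambda+2Y_\lambda$ we obtain

$$2X_\lambda-\tfrac12L_\lambda\le\tfrac14\,2^m+\frac{4X_\lambda^2}{R_\lambda+2^m}+\tfrac12Y_\lambda .$$

The last two terms have total mean at most $5+2\cdot2^{m/2}$. As $|G|\le2^{m/2}$, it follows that $E\max_G(2X_\lambda-\frac12L_\lambda)\le8\cdot2^m$. For each $\lambda\in G$, the definition of $\hat\lambda$ gives

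$$\tfrac12L_{\hat\lambda}\le L_\lambda-2X_\lambda+\big(2X_{\hat\lambda}-\tfrac12L_{\hat\lambda}\big).$$

In the original units we conclude that, for every image,

$$E\|f_m-\tilde f_{\hat\lambda}\|^2\le2\min_{\lambda\in G}E\|f_m-\tilde f_\lambda\|^2+16\cdot2^m\epsilon^2 .$$

If $M\ge\sigma$, then $K\ge m/2$, so the last term is at most $64R^*$. Moreover, $m-K\le m/2$, so by (13) the grid $G$ meets $\mathcal I_{m-K}$ once $m$ is large. ∎

It is proposed in [5] that a good shrinkage parameter is determined by the smoothness and the norm of the image. For total variation on a Hölder ball, these two numbers determine it to within a bounded additive error.

**Theorem 4.** *Fix $0<\alpha\le1$, $M$, and $\sigma$. There are $c,s_0>0$, depending only on $\alpha$, such that for all large $m$ and every deterministic $\lambda>0$ with $s:=|\lambda-\Lambda_{m-K}|\ge s_0$,*

$$\sup_{F\in\mathcal F(\alpha,\infty,M)}E\|f_m-\tilde f_\lambda\|^2\ge c\,\min(s,m)^{2\alpha/(1+\alpha)}R^* .$$

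Since $\Lambda_{m-K}\asymp m^{3/4}$, missing the critical value by any fixed percentage costs a power of the logarithm.

*Proof.* For $1\le b\le m$, let $k$ be the largest integer with $2\pi b\epsilon2^{k(1+\alpha)}\le M$, and put

$$F_b(x):=b\epsilon2^k\sin(2\pi2^kx_1). \tag{17}$$

For large $m$ we have $0\le k<K$ and $F_b\in\mathcal F(\alpha,\infty,M)$. Also

$$4^kb^2\epsilon^2\asymp b^{2\alpha/(1+\alpha)}R^*. \tag{18}$$

Write $r=m-K$ and use pixel units.

Suppose first that $\lambda=\Lambda_r+s$. Take $F=F_b$ with $b=\min(s,m)$. Averaging over half-periods shows that $\|f\|\ge(2/\pi)b2^k$. The primitive of $f$ in $x_1$ is bounded by $b$ and vanishes at both ends, so $\langle f,u\rangle\le bJ(u;\Omega)$. Let $\zeta$ be given by Theorem 1 for the parameter $\Lambda_r$. The optimality condition for (4) gives

$$\|\hat u\|^2=\langle f+\xi,\hat u\rangle-\lambda J(\hat u;\Omega)\le\langle\zeta,\hat u\rangle .$$

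Hence $E\|\hat u\|^2\le C4^K$. The claim follows from (18) and the triangle inequality when $s_0$ is large.

Now suppose that $\lambda=\Lambda_r-s$, and take $F=0$. By (9), $\tau_r(\lambda)\le-s/2$ if $s_0\ge2t_*$. Let $g$ be the checkerboard with values $\pm2^{-r}$ on squares of side $2^r$. It has between $4^K$ and $2\cdot4^K$ interior edges, which we orient with the larger value on the left. Then $v=g+2^{1-r}\sum_ew_e$ satisfies

$$\|v\|\le4\cdot2^K,\qquad E[\langle\xi,v\rangle-\lambda J(v;\Omega)]\ge s4^K .$$

Optimality gives $\langle\xi,v\rangle-\lambda J(v;\Omega)\le\langle\hat u,v\rangle$. So $E\|\hat u\|\ge s2^K/4$, which is more than we need. ∎

## 6. Noise Removal with the Spaces $B^1_q(L_1(I))$

Let $\tilde f_{q,\lambda}$ minimize (1) when $|g|_Y$ is the $\ell_q$ norm of the sequence $(n_k)$, where $n_k$ is the $\ell_1$ norm of the level-$k$ Haar coefficients of $g$. These are the problems solved in [5, Section 3].

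**Theorem 5.** *Fix $0<\alpha\le1$, $M$, and $\sigma$. For all large $m$ there is an $F\in\mathcal F(\alpha,\infty,M)$ with*

$$E\inf_{1\le q\le\infty}\ \inf_{\lambda\ge0}\|f_m-\tilde f_{q,\lambda}\|^2\ge c(\alpha)\,m^{\alpha/(1+\alpha)}R^* .$$

*Proof.* We use pixel units, and constants may depend on $\alpha$. With $q^*$ the dual exponent, the penalty is the maximum of $\sum\lambda_kn_k$ over nonnegative sequences with $\|(\lambda_k)\|_{q^*}\le\lambda$. At a saddle point, the minimizer shrinks level $k$ by $\lambda_k$, and $(\lambda_k)$ attains this maximum. Interchanging two entries shows that

$$n_l<n_k\implies\lambda_l\le\lambda_k. \tag{19}$$

Put $a=\alpha/(3+3\alpha)$, and take $F=F_b$ from (17) with $b=\sqrt{am}$. Then $k=m/(1+\alpha)+O(\log m)$. At level $k$ there are $4^k$ coefficients equal to $b_0:=2b/\pi$ in absolute value.

Let $\mathcal L$ be the set of levels $l$ with $(m+k)/2\le l<m$. For large $m$ we have $|\mathcal L|\ge am$, and $l-k\ge am$ for $l\in\mathcal L$. The coefficients at these levels are at most $Cb4^{k-l}\le1/m$.

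Write $\xi_\nu$ for the noise coefficients. For $l\in\mathcal L$, define $s_l$ by

$$E\sum_{\text{level }l}(|\xi_\nu|-s_l)_+=4^kb_0/32 .$$

For $s\ge1$ and $i=1,2,4$ we have $E(|\xi_\nu|-s)_+^i\asymp s^{-1-i}e^{-s^2/2}$. Hence $am\le s_l^2\le3m$ for large $m$, and in particular $s_l>b_0/2$. By Chebyshev's inequality, the following hold together with probability tending to one:

- At least half of the $4^k$ distinguished coefficients have $|\xi_\nu|\le1$.
- For each $l\in\mathcal L$, $\sum_{\text{level }l}(|\xi_\nu|-s_l)_+\le4^kb_0/16$.
- For each $l\in\mathcal L$, $\sum_{\text{level }l}(|\xi_\nu|-s_l-3/m)_+^2\ge c4^k$.

Indeed, each sum has mean at least $c4^k$ and variance at most a constant times its mean.

Work on this event, with any $q$ and $\lambda$. If $\lambda_k\ge b_0/2$, half of the distinguished coefficients have error at least $b_0/4$. The squared error is then at least $c4^km$.

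If $\lambda_k<b_0/2$, then $n_k\ge4^kb_0/8$. We claim that $\lambda_l\le s_l+1/m$ for all $l\in\mathcal L$. Otherwise $n_l\le4^kb_0/16<n_k$, and (19) gives $\lambda_l<b_0/2<s_l$, a contradiction. So each coefficient at level $l$ has error at least $(|\xi_\nu|-s_l-3/m)_+$. Summing over $\mathcal L$ again gives a squared error of at least $c4^km$.

By (18), $4^km\epsilon^2\asymp m^{\alpha/(1+\alpha)}R^*$. ∎

## Appendix I

Here we prove Lemma 2(a). On a pixel, $\xi=\xi_Q$, and (12) holds with $s=c\lambda\ge ct$ by the trace inequality. We may therefore assume that $Q$ has side $\ell=2^{r-j_0}>1$.

For $d>0$ put

$$\theta(d):=t+\big(r-\log_2\max(d,1)\big)_+^{3/4}.$$

This function is nonincreasing, and

$$c_1\theta(2^i)\le\tau_i\le A\theta(2^i)\quad(0\le i\le r),\qquad\sum_{1\le2^s\le d}2^s\theta(2^s)\le Cd\theta(d). \tag{20}$$

By (9), $c_1\theta(1)\le\lambda\le2A\theta(1)$.

We choose a small absolute constant $\eta$, then a large $j_0$ and a small negative power of two $\delta$, both depending on $A$, and finally $t_0$. For $d\le d'$ we have $\theta(d)-\theta(d')\le(\log_2(d'/d))^{3/4}$. So we may assume that $\theta(d)/\theta(d')$ is as close to one as we wish whenever $d'/d$ is bounded in terms of $j_0$ and $\delta$.

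**Step 1: Segments in any direction.** For distinct $x,y\in\mathbb Z^2$ with $d=|x-y|$, let $T^*(x,y)$ be the minimum of $H(x,y;w)$ over all $w$ that are supported within distance $10d$ of $x$ and satisfy $\|w\|\le20d$. We claim that

$$ET^*(x,y)\ge c_1d\theta(d)/4\qquad\text{if }d\le\ell. \tag{21}$$

By symmetry we may take $y-x=(d,b)$ with $|b|\le d$, and the displacement $(d,-b)$ has the same expected cost. Choose $L=2^i$ with $2^{j_0-1}d<L\le2^{j_0}d$, so that $i\le r$.

Travel from $(0,0)$ to $(L,0)$ as follows. Go horizontally a distance $30d$. Take $2n$ steps, alternately $(d,b)$ and $(d,-b)$. Finish with a horizontal segment of length in $[30d,32d)$. Each of the two horizontal segments is a union of dyadic edges of distinct lengths.

Apply (8), using the minimizers for $T$ on these edges and the minimizers for $T^*$ on the steps. The resulting function is supported in the diamond of the long edge. The supports have bounded overlap, so its norm is at most $C\sqrt{Ld}$. It is therefore admissible when $j_0$ is large. The winding number in (8) is deterministic, so (20) gives

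$$c_1L\theta(L)\le2n\,ET^*(x,y)+CAd\theta(d).$$

We have $2n\le L/d$ and $\theta(L)\ge\theta(d)/2$. Choosing $j_0$ so that $CAd\le c_1L/4$ proves (21).

**Step 2: A likely event.** Consider the following four conditions.

- (E1) $|\xi|\le\eta\delta\theta(1)$ on $Q$.
- (E2) $|\langle\xi,1_\Delta\rangle|\le\eta d\theta(d)$ for every $0<d\le\ell$ and every triangle $\Delta\subset\bar Q$ of diameter at most $d$.
- (E3) $T(e)\le2A2^i\theta(2^i)$ for every dyadic edge $e\subset\bar Q$, where $2^i$ is its length.
- (E4) $T^*(x,y)\ge c_1d\theta(d)/8$, with $d=|x-y|$, whenever $\rho=2^i\in[1/\delta,\ell]$, $x,y\in\bar Q\cap\delta\rho\mathbb Z^2$, and $\rho/2\le d\le3\rho$.

For $d<1$, (E2) follows from (E1). For $d\ge1$, the triangles of diameter at most $2^i$ lie in $C4^{r-i}$ squares of side $2^{i+1}$, and we apply (7) in each square.

Thus at scale $2^i$ there are at most $C\delta^{-4}4^{r-i}$ conditions. By (5), (7), (20), and (21), each fails with probability at most $2\exp(-c\delta^2\theta(2^i)^2)$. Since $\theta(2^i)^2\ge t^2+(r-i)^{3/2}$, the total probability of failure is at most

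$$C(\delta)\exp(-c\delta^2t^2)\le\exp(-t^{3/2})$$

for $t\ge t_0$. We show that (E1)–(E4) imply (12).

**Step 3: Arcs.** For a polygonal path $\gamma$ from $x$ to $y$, let $w_\gamma$ be the winding number of $\gamma$ followed by $[y,x]$. Let $\operatorname{len}\gamma$ be its length in the norm $|\cdot|_*$. Suppose that

$$\gamma\subset\bar Q,\qquad d=|x-y|>0,\qquad\operatorname{diam}\gamma\le4d,\qquad|w_\gamma|\le2.$$

We claim that, with $c_4=c_1/32$,

$$\lambda\operatorname{len}\gamma-\langle\xi,w_\gamma\rangle\ge c_4d\theta(d). \tag{22}$$

If $d<1/\delta$, then (E1) gives $|\langle\xi,w_\gamma\rangle|\le32\eta d\theta(1)$, while $\lambda\operatorname{len}\gamma\ge c_1d\theta(1)$. This proves (22) for small $\eta$.

Otherwise choose $\rho=2^i$ with $\rho\le d<2\rho$. For $1\le2^s\le\delta\rho$, put $x_s=2^s\lfloor2^{-s}x\rfloor\in\bar Q$, rounding each coordinate. Let $x'$ be the coarsest of these points. Join $x_{s+1}$ to $x_s$ by at most two dyadic edges of length $2^s$, and join $x_0$ to $x$ by a segment. Join $y$ to a point $y'$ in the same way, in reverse order.

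Apply (8) to the resulting path from $x'$ to $y'$. Use $w_e$ on the dyadic edges, $0$ on the two short segments, and $w_\gamma$ on $[x,y]$. By (8), $H(x,y;w_\gamma)$ is at most the left side of (22). By (E3) and (20), the other pieces cost at most $CA\delta\rho\,\theta(\delta\rho)$.

The winding number $W$ in (8) is a signed sum of indicators of triangles in $\bar Q$. Two of them, of diameter at most $2d$, come from the quadrilateral $x'xyy'$. The others come from joining $x$ or $y$ to the nearby dyadic edges; for each $s$ there are at most four, of diameter at most $2^{s+1}$. So (E2) and (20) give $|\langle\xi,W\rangle|\le C\eta d\theta(d)$.

The combined function has norm at most $12d+C\delta d$ and is supported within distance $5d$ of $x'$. Since $\big||x'-y'|-d\big|\le\delta\rho$, it competes in the definition of $T^*(x',y')$. Now (E4) yields

$$\frac{c_1}{16}d\theta(d)\le\lambda\operatorname{len}\gamma-\langle\xi,w_\gamma\rangle+C(A\delta+\eta)d\theta(d).$$

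This proves (22) for small $\eta$ and $\delta$.

**Step 4: Level curves.** Let $\gamma$ be a simple polygonal curve of diameter $a$. Assume that it is either closed and contained in $Q$, or a crosscut of $Q$ with endpoints $x,y\in\partial Q$. If it is closed, let $x=y$ be an extreme point of its convex hull.

If $|x-y|<a/4$, split $\gamma$ at a point $z$ farthest from $x$. Then $|z-x|\ge a/2$ and $|z-y|\ge a/4$. In all cases we obtain one or two simple arcs. The endpoints of each are at least $a/4$ apart and lie on the boundary of the convex hull of $\gamma$.

These endpoints can be joined by a simple path outside the hull. The winding function of the arc is therefore the difference of the winding numbers of two Jordan curves, and is bounded by $2$. (It vanishes if the hull is a segment.) Thus (22) applies to each arc, in either orientation.

Let $U$ be the region enclosed by $\gamma$, closed up in the crosscut case by the shorter arc of $\partial Q$. That arc has length at most $2a$ and passes at most two corners. Hence $\operatorname{diam}U\le2a$ and $|U|\le4a^2$.

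According to the orientation, $1_U$ or $-1_U$ is the sum of the winding functions of the arcs and that of a polygon with at most five vertices. The latter is a signed sum of at most three triangles of diameter at most $2a$. By (22) and (E2),

$$\lambda\operatorname{len}\gamma-|\langle\xi,1_U\rangle|\ge(c_4/4-6\eta)\,a\theta(a).$$

Dividing $Q$ into two triangles, we also get $|\xi_Q||U|\le8\eta a\theta(a)$ from (E2). Finally,

$$\int_{\partial Q}|1_U-(1_U)_Q|\le2a+16a^2/\ell\le18a.$$

For small $\eta$ it follows that

$$\lambda\operatorname{len}\gamma-\Big|\int_Q(\xi-\xi_Q)1_U\Big|\ge\frac{c_4t}{144}\int_{\partial Q}|1_U-(1_U)_Q|. \tag{23}$$

**Step 5: Functions.** Let $u$ be continuous and piecewise affine on a triangulation of $\bar Q$. If $s$ is not the value at a vertex, then $\{u=s\}$ is a finite disjoint union of curves as in Step 4. Up to an additive constant, $1_{\{u>s\}}$ is a signed sum of the corresponding functions $1_U$. Its variation is the sum of the lengths of the curves.

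Both sides of (12) ignore constants, and the right side is a seminorm. We may therefore sum (23) over the curves and integrate in $s$, using the coarea formula. This gives (12) for $u$, with the constant $c_4t/144$.

Such functions are dense in $BV(Q)$ for strict convergence, under which $J$ and the trace are continuous [1]. This proves Lemma 2(a), with $c_2$ independent of $A$. ∎

## Appendix II

Here we prove Lemma 2(b). By (9) it suffices to treat $j=\lfloor c_3t^{4/3}\rfloor$, and we may assume that $j\ge3$ by increasing $t_0$.

Put $\ell=2^{(r-j_0)_+}$, $L=2^{r+j}$, and $n=L/\ell\le2^{j+j_0}$. Let $e$ run from $(0,0)$ to $(L,0)$, and let $\chi$ be the indicator of the upper half-plane. Tile $S=(0,L)\times(-L/2,L/2)$ by $n^2$ dyadic squares $Q$ of side $\ell$, and let $\Pi$ denote averaging over these squares. Form $Z_n$ from the standard normal variables $\ell^{-1}\int_Q\xi$.

By part (a), all the squares are $c_2t$-good except with probability $4^{j+j_0}\exp(-t^{3/2})$. This is at most $1/8$ for large $t_0$. By (6) and Markov's inequality, $Z_n\le C(j+j_0)^{3/4}$ except with probability $1/8$. We choose the absolute constant $c_3$ small, and then $t_0$ large, so that this bound implies $19Z_n\le c_2t/2$.

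Work on the event, of probability at least $3/4$, that neither exception occurs. Let $w$ be admissible for $e$, and put $u=\chi+w$. If $\Sigma$ is the union of the grid lines inside $S$, then

$$J(u;S)=\sum_QJ(u;Q)+\int_\Sigma|u^+-u^-|,\qquad J(\Pi u;S)\le\int_\Sigma|u^+-u^-|+\sum_Q\int_{\partial Q}|u-u_Q| .$$

Sum (12) over the squares, and use $\lambda\ge c_2t$ and $\Pi\chi=\chi$. We obtain

$$H(e;w)\ge\lambda J(u;S)-\langle\xi,w\rangle\ge c_2t\,J(\Pi u;S)-\langle\xi,\Pi w\rangle .$$

The coarea formula gives $\langle\xi,\Pi w\rangle\le Z_n\|D\Pi w\|_*$.

Only eight of the squares along $\partial S$ overlap the diamond of $e$. On each of them $\ell|w_Q|\le\|w\|\le L$. Hence

$$\|D\Pi w\|_*\le J(\Pi u;S)+9L.$$

In every column except the middle two, $\Pi u$ equals $0$ on the bottom square and $1$ on the top square. So $J(\Pi u;S)\ge L/2$. Consequently

$$H(e;w)\ge(c_2t-19Z_n)\,J(\Pi u;S)\ge c_2tL/4 .$$

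Thus $T(e)\ge c_2tL/4$ with probability at least $3/4$. By (5), $\operatorname{Var}T(e)\le L^2$, so Chebyshev's inequality gives

$$\tau_{r+j}\ge c_2t/4-2\ge c_2t/8$$

for large $t_0$. Taking $c_3\le c_2/8$ completes the proof. ∎
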